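\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Volume Radius of Zonotopes Generated by a Matrix Pair:\\ Closed Formulas up to Constants Independent of State Dimension, Horizon and Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the volume of the region that a linear system with $n$ states and $r$ inputs can reach in $N$ steps under an amplitude constraint. We give a closed formula, built from two Gramians, that determines the $n$-th root of this volume up to an absolute constant for a single input or for a Euclidean constraint on several inputs. For a componentwise constraint on several inputs there is a further factor $\sqrt r$, which no formula in these Gramians can avoid. The eigenvalues of the state matrix may be complex or repeated, and stability is needed only for $N=\infty$. The Gramians are obtained in $\mathcal O(\log N)$ matrix operations, or from two Lyapunov equations if $N=\infty$. For stable single-input systems and $N=\infty$ we also give a formula in terms of the eigenvalues and the determinant of the controllability matrix. It equals Zhao's exact product formula when the eigenvalues are nonnegative, and for all other stable spectra it gives the $n$-th root of the volume up to an absolute constant.
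\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the linear discrete-time system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^r .
\end{equation}
When the actuators saturate, the ability of the inputs to move the state is measured by the size of the set of reachable states. Throughout, $B_t=A^{t-1}B$ for $t=1,2,\dots$, and $P_N=[B_1,\dots,B_N]$. The horizon $N=\infty$ is allowed when $A$ is stable, \textit{i.e.}, when its eigenvalues $\lambda_1,\dots,\lambda_n$ lie in the open unit disc.

\begin{defi}
For $q\in\{2,\infty\}$, the reachable region and its normalized volume are
\[
R_N^{(q)}=\Big\{\sum_{t=1}^N B_tu_t \;\Big|\; \|u_t\|_q\le1 \text{ for all } t\Big\},\qquad V_N^{(q)}=2^{-n}\vol R_N^{(q)} .
\]
For $r=1$ the two cases coincide, and we write $V_N$.
\end{defi}

The number $V_N^{(\infty)}$ is the volume of the zonotope generated by the matrix pair $\{A,B\}$, as defined by Zhao \cite{Zhao}. For invertible $A$ and finite $N$ the controllable region is $A^{-N}R_N^{(q)}$, so it needs no separate treatment. We assume from now on that $\operatorname{rank}P_N=n$, since otherwise all these volumes are zero.

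A zonotope $\sum_i[-z_i,z_i]$ in $\mathbb R^n$ has the classical volume \cite{Shephard}
\begin{equation}\label{eq:zon}
2^n\sum_{i_1<\dots<i_n}\left|\det[z_{i_1},\dots,z_{i_n}]\right| .
\end{equation}
For a single input and nonnegative eigenvalues, the determinants arising from $P_N$ all have the same sign, and the sum can be evaluated.

\begin{theorem}[Zhao \cite{Zhao,ZhaoRep}]\label{t:zhao}
If $r=1$ and $\lambda_1,\dots,\lambda_n\in[0,1)$, then
\begin{equation}\label{eq:zhao}
V_\infty=|\det P_n|\prod_{i}\frac1{1-\lambda_i}\prod_{i<j}\frac1{1-\lambda_i\lambda_j}.
\end{equation}
\end{theorem}

This is equivalent to the classical identity for the sum of all Schur polynomials \cite[I.5, Ex.~4]{Mac}. A finite-time formula for distinct positive eigenvalues is given in \cite{ZhaoFin}, and chains of integrators are treated in \cite{HH}. Complex eigenvalues were left open in \cite{Zhao}. For them the signs in eq.~\eqref{eq:zon} oscillate, and already for $n=2$ the volume has a dense set of corners as a function of the eigenvalues (Example~\ref{e:rot}). Thus eq.~\eqref{eq:zhao} has no exact piecewise analytic extension. One can still ask for a formula that gives the volume radius, or equivalently the $n$-th root of the volume, up to a constant that does not depend on the dynamics.

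The usual substitute is the determinant of the controllability Gramian \cite{PZB,ZhaoEll}. It measures the region reachable with bounded energy, and it can miss the volume radius of $R_N^{(q)}$ by an arbitrarily large factor (Example~\ref{e:cyc}). There are also algorithms for general zonotopes. Exact computation is \#P-hard \cite{DGH}, randomized approximation is possible in polynomial time \cite{DFK}, and Lewis weights give the volume radius up to an absolute constant \cite{Lewis,Ball,CP}. These methods work with all $rN$ generators, and they do not show how the volume depends on the system. We therefore pose the two problems of \cite{Zhao} for general spectra as follows.

\begin{prob}\label{p1}
Find a closed formula for the volume radius of the reachable region of an arbitrary pair $\{A,B\}$, with an error factor independent of $n$, $N$ and the entries of $A$ and $B$.
\end{prob}

\begin{prob}\label{p2}
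Extend eq.~\eqref{eq:zhao}, with the same kind of accuracy, to all stable single-input pairs.
\end{prob}

We solve both problems. The solution of \textbf{Problem \ref{p1}} uses the following quantities.

\begin{defi}\label{d:psi}
Put $\omega_t=t(N+1-t)/(N+1)$ if $N<\infty$, and $\omega_t=t$ if $N=\infty$. Let
\[
W=\sum_{t=1}^NB_tB_t^T,\qquad M=\sum_{t=1}^N\omega_tB_tB_t^T,
\]
and let $\tau_1\ge\dots\ge\tau_n>0$ be the eigenvalues of $W^{-1}M$. Define
\begin{equation}\label{eq:psi}
\sigma_j=\frac1{\tau_1}+\dots+\frac1{\tau_j},\qquad
\Psi_N=\left(\frac{\det W}{\sigma_1\sigma_2\cdots\sigma_n}\right)^{1/2}.
\end{equation}
\end{defi}

Time-weighted Gramians such as $M$ have been used in model reduction \cite{SDM}. In section 2 we prove a trace inequality for them, which is the main new tool. In section 3 we deduce that
\[
\frac15\le\left(\frac{V_N^{(2)}}{\Psi_N}\right)^{1/n}\le10,\qquad
\frac15\le\left(\frac{V_N^{(\infty)}}{\Psi_N}\right)^{1/n}\le10\sqrt r .
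\]
\textbf{Problem \ref{p2}} is solved in section 4. The formula there involves the decreasing rearrangement of the group delay of the all-pass filter with poles $\lambda_1,\dots,\lambda_n$. Section 5 contains examples.

\section{Weighted Gramians of a Matrix Pair}

For a real sequence $f=(f_t)$, write
\[
W[f]=\sum_{t=1}^Nf_tB_tB_t^T ,
\]
so that $W=W[1]$ and $M=W[\omega]$. Operations on sequences are termwise. For $N=\infty$ we use only sequences of polynomial growth, so the series converge. Inequalities between symmetric matrices refer to the semidefinite order, and $\|\cdot\|$ is the Euclidean norm.

\subsection{A lemma on the trace of weighted Gramians}

\begin{lemma}\label{l:trace}
$\tr\left(M^{-1}WM^{-1}W[\omega^2]\right)\le2n$.
\end{lemma}

\textbf{Proof}. (1) For $N=1$ the trace equals $n$. The case $N=\infty$ follows from the finite case by letting $N\to\infty$. So let $2\le N<\infty$ and $L=N+1$. Replacing $\{A,B\}$ by $\{A+\varepsilon I,[B,\varepsilon I]\}$ and letting $\varepsilon\to0$, we may assume that $A$ is invertible and $BB^T>0$. The matrices
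\[
Q_t=\omega_tM^{-1/2}B_tB_t^TM^{-1/2}
\]
are then positive definite, and their sum is $I$. Put $\langle f\rangle=\sum_tf_tQ_t=M^{-1/2}W[\omega f]M^{-1/2}$. For a positive sequence $f$, define
\[
\Delta(f)=\tr\big(\langle f\rangle\langle1/f\rangle\big)-n
=\sum_{s,t}\tr(Q_sQ_t)\left(\cosh\log\frac{f_s}{f_t}-1\right).
\]
The assertion is $\Delta(\omega)\le n$. We have $\tr(Q_sQ_t)\ge0$ and
\[
\log\frac{\omega_s}{\omega_t}=\log\frac st+\log\frac{L-s}{L-t},
\]
where the two terms on the right have opposite signs. Therefore
\begin{equation}\label{eq:split}
\Delta(\omega)\le\Delta(t)+\Delta(L-t).
\end{equation}

(2) Let $f\ge1$ be a sequence that is not identically $1$, and put $X=\langle1/f\rangle$ and $Y=\langle f\rangle$. Then $0<X<I$. Also $Y\ge X^{-1}$, by taking a Schur complement in
\[
\begin{bmatrix}Y&I\\ I&X\end{bmatrix}=\sum_t\begin{bmatrix}f_t&1\\1&1/f_t\end{bmatrix}\otimes Q_t\ge0 .
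\]
Since $X\le(I-X)^{-1}X$, we obtain
\begin{align}
\Delta(f)=\tr\big(X(Y-X^{-1})\big)&\le\tr\big((I-X)^{-1}X(Y-X^{-1})\big)\notag\\
&=\tr\big((I-X)^{-1}(Y-I)\big)-\tr Y.\label{eq:delta}
\end{align}

(3) Apply eq.~\eqref{eq:delta} to $f_t=t$ and to $f_t=L-t$. The corresponding sequences $\omega(1-1/f)$ are
\[
\alpha_t=\frac{(t-1)(L-t)}L,\qquad\beta_t=\frac{t(L-t-1)}L .
\]
Because $\langle t\rangle+\langle L-t\rangle=LI$, the two inequalities add up to
\begin{align*}
\Delta(t)+\Delta(L-t)\le{}&\tr\big(W[\alpha]^{-1}W[t\alpha]\big)\\
&+\tr\big(W[\beta]^{-1}W[(L-t)\beta]\big)-Ln .
\end{align*}
Now $\alpha_1=\beta_N=0$, $\alpha_{t+1}=\beta_t$ and $B_{t+1}=AB_t$. Hence
\[
W[\alpha]=AW[\beta]A^T,\qquad W[t\alpha]=AW[(t+1)\beta]A^T .
\]
The first trace thus equals $\tr(W[\beta]^{-1}W[(t+1)\beta])$, and the sum of the two traces is $(L+1)n$. So $\Delta(t)+\Delta(L-t)\le n$, and eq.~\eqref{eq:split} completes the proof. \qed

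A change of state coordinates multiplies $V_N^{(q)}$, $\sqrt{\det W}$ and $\Psi_N$ by the same factor, and it does not change the $\tau_j$ or the $\lambda_j$. In the remaining lemmas and in the proofs of the theorems we therefore use coordinates in which
\begin{equation}\label{eq:norm}
W=I,\qquad M=\operatorname{diag}\{\tau_1,\dots,\tau_n\}.
\end{equation}
Let $p_{jt}$ be the $j$-th diagonal entry of $B_tB_t^T$, and let $p_t=\sum_jp_{jt}=\tr(B_tB_t^T)$. By eq.~\eqref{eq:norm} and \textbf{Lemma \ref{l:trace}},
\begin{equation}\label{eq:mom}
\sum_tp_{jt}=1,\qquad\sum_tp_{jt}\frac{\omega_t}{\tau_j}=1,\qquad
\sum_{j,t}p_{jt}\Big(\frac{\omega_t}{\tau_j}\Big)^2\le2n .
\end{equation}
Thus $\tau_j$ is the mean of $\omega_t$ under the probability distribution $(p_{jt})_t$, and on average over $j$ the relative variance is at most $1$.

\begin{lemma}\label{l:det}
Let $c_1,\dots,c_n>0$ and $a_0,a_1,a_2\ge0$. If
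\[
0\le f_t\le c_j\Big(a_0+a_1\frac{\omega_t}{\tau_j}+a_2\frac{\omega_t^2}{\tau_j^2}\Big)\qquad\text{for all } j,t,
\]
then $\det W[f]\le(a_0+a_1+2a_2)^n\,c_1\cdots c_n$.
\end{lemma}

\textbf{Proof}. The diagonal entries of $W[f]$ are $d_j=\sum_tp_{jt}f_t$. By eq.~\eqref{eq:mom}, $\sum_jd_j/c_j\le(a_0+a_1+2a_2)n$. Apply Hadamard's inequality $\det W[f]\le\prod_jd_j$ and the arithmetic--geometric mean inequality. \qed

\subsection{Two lemmas on monotone weights}

Call a function $w:(0,\infty)\to(0,\infty)$ \emph{regular} if $w(x)$ is nonincreasing and $x^2w(x)$ is nondecreasing. A regular function satisfies
\begin{equation}\label{eq:reg}
w(x)\le w(y)\max\{1,y/x\}^2\qquad(x,y>0).
\end{equation}
For a function $g$ on $(0,\infty)$ we abbreviate $\int_0^\infty g(x)\,dx$ to $\int g$.

\begin{lemma}\label{l:mono}
Let $g\ge0$ be nonincreasing on $(0,\infty)$, with $0<\int g<\infty$.

(a) There is a regular function $w\ge g$ with $\int w=2\int g$.

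(b) If $\int g\le n$, then $\prod_jg(\tau_j)\le e^n\prod_j\sigma_j$.
\end{lemma}

\textbf{Proof}. (a) Take
\[
w(x)=2\int_0^1s\,g(sx)\,ds=\frac2{x^2}\int_0^xy\,g(y)\,dy .
\]
The first expression shows that $w$ is nonincreasing, $w\ge g$ and $\int w=2\int g$. The second shows that $x^2w(x)$ is positive and nondecreasing.

(b) Let $\gamma_k$ be the $k$-th largest of the ratios $g(\tau_j)/\sigma_j$, and let $K$ be a set of $k$ indices whose ratios are at least $\gamma_k$. For every $x>0$,
\[
g(x)\ge\gamma_k\sum_{l\in K,\ \tau_l\ge x}\frac1{\tau_l}.
\]
Indeed, if the sum is not empty and $j$ is its largest index, then $g(x)\ge g(\tau_j)\ge\gamma_k\sigma_j$, and $\sigma_j$ contains every term of the sum. Integration over $x$ gives $n\ge k\gamma_k$. Hence $\prod_k\gamma_k\le n^n/n!\le e^n$. \qed

The next proof uses a shifting argument familiar from leverage-score bounds for exponential sums; see \cite{EMM}.

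\begin{lemma}\label{l:lev}
There is a regular function $w$ with $\int w\le2n$ and $p_t\le w(\omega_t)$ for all $t$.
\end{lemma}

\textbf{Proof}. Let $g(x)=\sup\{p_t\mid\omega_t\ge x\}$, with $\sup\emptyset=0$. This function is nonincreasing, $g(\omega_t)\ge p_t$, and $\int g>0$. By \textbf{Lemma \ref{l:mono}}(a), it suffices to show that $\int g\le n$.

(1) For $m\le N$ let $W_m=\sum_{k=1}^mB_kB_k^T$, with pseudoinverse $W_m^+$. Put $q_s=\tr(B_s^TW_m^+B_s)$ for $1\le s\le m$. Then $\sum_sq_s=\operatorname{rank}W_m\le n$. For $v$ in the range of $W_m$,
\[
v^TW_m^+v=\min\Big\{\sum_{k=1}^m\|u_k\|^2\;\Big|\;\sum_{k=1}^mB_ku_k=v\Big\}.
\]
Multiplication by $A^{t-s}$ turns a representation of a column of $B_s$ into a representation of the same column of $B_t$, with the same coefficients and with indices shifted by $t-s$. Summing over the columns gives
\begin{equation}\label{eq:shift}
p_t\le q_s\qquad\text{if } s\le t \text{ and } t-s+m\le N .
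\end{equation}

(2) If $N=\infty$, take $m=\infty$, so that $q_s=p_s$. By eq.~\eqref{eq:shift}, $p_t$ is nonincreasing. Hence $g(x)=p_{\lceil x\rceil}$ and $\int g=n$.

(3) If $N<\infty$, take $L=N+1$ and $m=\lceil L/2\rceil$. Since $\omega_t\le L/4\le m/2$, we have $g(x)=0$ for $x>m/2$. Let $x\in(0,m/2)$ be a non-integer, let $s=\lceil x\rceil$, and suppose that $\omega_t\ge x$. As $\omega_t\le\min\{t,L-t\}$, we have $s\le t\le L-s$.

If $t\le L/2$, then $t+m\le L$, and eq.~\eqref{eq:shift} gives $p_t\le q_s$. If $t>L/2$, put $s'=m+1-s=\lceil m-x\rceil$. Then $s'\le m\le t$ and $t-s'+m=t+s-1\le N$, so $p_t\le q_{s'}$. Therefore
\[
\int g\le\int_0^{m/2}\big(q_{\lceil x\rceil}+q_{\lceil m-x\rceil}\big)\,dx=\sum_{s=1}^mq_s\le n .
\]
\qed

\section{Volume Formula for a General Matrix Pair}

\subsection{A lemma on volumes and determinants}

The following two bounds do not use time invariance. The first is the standard outer ellipsoid for a sum of ellipsoids; see \cite{KV}. The second is a variant of Ball's lower bound for the volume of a zonotope \cite{Ball}.

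\begin{lemma}\label{l:geo}
Let $(w_t)$ be a positive sequence such that $\sum_tw_t$ and $W[1/w]$ converge.

(a) The ellipsoid $\mathcal E_w=\{x\mid x^TW[1/w]^{-1}x\le\sum_tw_t\}$ contains $R_N^{(2)}$, and
\[
2^{-n}\vol\mathcal E_w\le\Big(\frac{\pi e}{2n}\sum_tw_t\Big)^{n/2}\big(\det W[1/w]\big)^{1/2}.
\]

(b) If $w_t\ge p_t$ for all $t$, then $V_N^{(2)}\ge\det W[w^{-1/2}]$.
\end{lemma}

\textbf{Proof}. (a) The support function of $R_N^{(2)}$ at $y$ is
\[
\sum_t\|B_t^Ty\|\le\Big(\sum_tw_t\Big)^{1/2}\big(y^TW[1/w]y\big)^{1/2},
\]
and the right side is the support function of $\mathcal E_w$. The volume bound holds because the unit ball has volume at most $(2\pi e/n)^{n/2}$.

(b) Let $b_{ti}$ be the $i$-th column of $B_t$, and put $c_{ti}=\|b_{ti}\|w_t^{-1/2}$. Since $\sum_ic_{ti}^2=p_t/w_t\le1$, the region $R_N^{(2)}$ contains the zonotope with generators $c_{ti}b_{ti}$. For a set $S$ of $n$ pairs $(t,i)$, let $b_S$ be the matrix of the corresponding columns. By eq.~\eqref{eq:zon}, Hadamard's inequality and the Cauchy--Binet formula,
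\begin{align*}
V_N^{(2)}&\ge\sum_S|\det b_S|\prod_{(t,i)\in S}\|b_{ti}\|w_t^{-1/2}\\
&\ge\sum_S(\det b_S)^2\prod_{(t,i)\in S}w_t^{-1/2}=\det W[w^{-1/2}].
\end{align*}
For $N=\infty$, apply this to finitely many generators and pass to the limit. \qed

\subsection{The formula}

\begin{theorem}\label{t:main}
Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times r}$ and $1\le N\le\infty$. Assume that $\operatorname{rank}P_N=n$, and that $A$ is stable if $N=\infty$. Then
\begin{equation}\label{eq:main}
5^{-n}\Psi_N\le V_N^{(2)}\le10^n\Psi_N,\qquad
5^{-n}\Psi_N\le V_N^{(\infty)}\le(10\sqrt r)^n\Psi_N .
\end{equation}
Moreover, for the weights
\begin{equation}\label{eq:w}
w_t=\sum_{l=1}^n\frac{\tau_l}{(\tau_l+\omega_t)^2},
\end{equation}
the ellipsoid $\mathcal E_w\supset R_N^{(2)}$ satisfies $\vol\mathcal E_w\le50^n\vol R_N^{(2)}$. For $N=\infty$, the constants $10$ and $50$ can be replaced by $5$ and $25$.
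\end{theorem}

\textbf{Proof}. Since $R_N^{(2)}\subset R_N^{(\infty)}\subset\sqrt r\,R_N^{(2)}$, it suffices to treat $q=2$. We use the coordinates \eqref{eq:norm}, in which $\Psi_N=\prod_j\sigma_j^{-1/2}$.

(1) \emph{Upper bound.} Take the weights \eqref{eq:w}. For each $j$, keeping only the terms with $l\le j$ and using $\tau_l\ge\tau_j$ gives
\[
w_t\ge\sum_{l\le j}\frac1{\tau_l}\Big(1+\frac{\omega_t}{\tau_l}\Big)^{-2}\ge\sigma_j\Big(1+\frac{\omega_t}{\tau_j}\Big)^{-2}.
\]
\textbf{Lemma \ref{l:det}}, with $(a_0,a_1,a_2)=(1,2,1)$, yields $\det W[1/w]\le5^n\Psi_N^2$.

If $N=\infty$, then $\sum_t\tau/(\tau+t)^2\le1$ for every $\tau>0$, so $\sum_tw_t\le n$. If $N<\infty$, then $\omega_t\ge\frac12\min\{t,N+1-t\}$, so
\[
\sum_t\frac\tau{(\tau+\omega_t)^2}\le2\int_0^\infty\frac{\tau\,dx}{(\tau+x/2)^2}=4
\]
and $\sum_tw_t\le4n$. As $5\pi e/2<25$, \textbf{Lemma \ref{l:geo}}(a) gives
\[
V_N^{(2)}\le2^{-n}\vol\mathcal E_w\le10^n\Psi_N ,
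\]
with $5$ in place of $10$ if $N=\infty$.

(2) \emph{Lower bound.} Now let $w$ be the regular function of \textbf{Lemma \ref{l:lev}}, and put $h_t=w(\omega_t)^{1/2}$. By \textbf{Lemma \ref{l:geo}}(b), $V_N^{(2)}\ge\det W[1/h]$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\prod_j\tau_j^2=(\det W[\omega])^2\le\det W[1/h]\,\det W[\omega^2h].
\end{equation}
With $x=\omega_t/\tau_j$, eq.~\eqref{eq:reg} shows that
\[
\omega_t^2h_t\le\tau_j^2\,w(2\tau_j)^{1/2}\max\{x^2,2x\}\le\tau_j^2\,w(2\tau_j)^{1/2}(1+x^2).
\]
Hence $\det W[\omega^2h]\le3^n\prod_j\tau_j^2w(2\tau_j)^{1/2}$ by \textbf{Lemma \ref{l:det}}. The function $y\mapsto w(2y)$ is nonincreasing and has integral at most $n$, so $\prod_jw(2\tau_j)\le e^n\prod_j\sigma_j$ by \textbf{Lemma \ref{l:mono}}(b). Substituting in eq.~\eqref{eq:cs}, we get
\[
V_N^{(2)}\ge\det W[1/h]\ge(3\sqrt e)^{-n}\Psi_N\ge5^{-n}\Psi_N .
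\]
The statement on $\mathcal E_w$ follows by combining steps (1) and (2). \qed

\subsection{Computational cost and continuous time}

For $N=\infty$, the two Gramians are the solutions of
\[
W-AWA^T=BB^T,\qquad M-AMA^T=W .
\]
For finite $N$, let $\Gamma_k(m)=\sum_{t=1}^mt^kB_tB_t^T$ for $k=0,1,2$. Then $W=\Gamma_0(N)$, $M=\Gamma_1(N)-\Gamma_2(N)/(N+1)$, and
\[
\Gamma_k(m+m')=\Gamma_k(m)+A^m\Big(\sum_{i=0}^k\binom ki m^{k-i}\Gamma_i(m')\Big)(A^m)^T .
\]
By repeated doubling, $\Psi_N$ is obtained from $\mathcal O(n^2r+n^3\log(N+1))$ arithmetic operations and one symmetric eigenvalue problem of order $n$. For comparison, the exact recursion of \cite{Zhao} for a general pair evaluates $\mathcal O(N^{n-1})$ determinants.

Because the constants do not depend on $N$, they also hold in continuous time.

\begin{corol}\label{c:cont}
Let $\dot x=Ax+Bu$ be controllable and let $0<T\le\infty$, with $A$ Hurwitz if $T=\infty$. Define $\Psi$ as in eq.~\eqref{eq:psi} from
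\[
W=\int_0^Te^{sA}BB^Te^{sA^T}ds,\qquad M=\int_0^Ts\Big(1-\frac sT\Big)e^{sA}BB^Te^{sA^T}ds .
\]
Then the bounds \eqref{eq:main} hold for $2^{-n}$ times the volumes of the regions $\{\int_0^Te^{sA}Bu(s)\,ds\mid\|u(s)\|_q\le1\}$.
\end{corol}

\textbf{Proof}. Apply \textbf{Theorem \ref{t:main}} to $\{e^{hA},hB\}$ with $N=T/h$, and let $h\to0$ through values for which $N$ is an integer or $\infty$. The discrete Gramians satisfy $W_h/h\to W$ and $M_h\to M$. Hence $h\tau_{j,h}\to\tau_j$, $\sigma_{j,h}/h\to\sigma_j$ and $\Psi_h\to\Psi$. The support functions of the discrete regions are Riemann sums for those of the continuous regions, so the regions and their volumes converge. \qed

\section{Analytic Formula for the Infinite-time Volume with Complex Eigenvalues}

In this section $r=1$, $N=\infty$, and $A$ is stable. Let $\mu$ be normalized arc length on the unit circle, and put
\[
D(\zeta)=\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|\zeta-\lambda_j|^2}=\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|1-\lambda_j\zeta|^2}\qquad(|\zeta|=1).
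\]
The two sums agree because the spectrum is closed under conjugation. The function $D$ is the group delay of the all-pass filter with poles $\lambda_j$, and $\int D\,d\mu=n$. Let $D^\downarrow$ be its decreasing rearrangement, \textit{i.e.}, the nonincreasing function on $(0,1)$ with the same distribution as $D$.

\subsection{A lemma on the group delay}

\begin{lemma}\label{l:delay}
For every $x>0$,
\begin{equation}\label{eq:lap}
\sum_je^{-\tau_j/x}\le\sum_tp_te^{-t/x}\le\int\min\{D,x\}\,d\mu .
\end{equation}
Furthermore,
\begin{equation}\label{eq:logmean}
\sum_j\log\tau_j\le\int D\log D\,d\mu .
\end{equation}
\end{lemma}

\textbf{Proof}. (1) Let $G(z)=(I-zA)^{-1}B=\sum_tB_tz^{t-1}$. Since $W=I$, the $n$ components of $G$ are orthonormal in the Hardy space $H^2$. They lie in the $n$-dimensional space of functions $P(z)/\prod_j(1-\lambda_jz)$ with $P$ a polynomial of degree less than $n$. The classical Takenaka--Malmquist functions
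\[
\varphi_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\prod_{l<j}\frac{z-\bar\lambda_l}{1-\lambda_lz}
\]
are another orthonormal basis of this space \cite{GMR}. Hence $\|G(z)\|^2=\sum_j|\varphi_j(z)|^2$. In particular, $\|G\|^2=D$ on the circle.

(2) For $0<a<1$ and $|c|\le1$,
\[
|1-ac|^2-a|1-c|^2=(1-a)(1-a|c|^2)\ge0 .
\]
The product in $\varphi_j$ has modulus at most $1$ in the disc, so $\|G(a\zeta)\|^2\le D(\zeta)/a$. Bessel's inequality for the reproducing kernel of $H^2$ also gives $\|G(a\zeta)\|^2\le1/(1-a^2)$. With $a^2=e^{-1/x}$, Parseval's identity yields
\[
\sum_tp_te^{-t/x}=a^2\int\|G(a\zeta)\|^2d\mu\le\int\min\Big\{D,\frac1{e^{1/x}-1}\Big\}\,d\mu .
\]
This proves the second inequality in eq.~\eqref{eq:lap}. The first is Jensen's inequality for each distribution $(p_{jt})_t$, whose mean is $\tau_j$.

(3) By the Fej\'er--Riesz theorem, there is a rational function $F$ with no zeros or poles in the closed disc such that $|F|^2=1/D$ on the circle. For $k\ge0$,
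\[
\int\zeta^kGG^*d\mu=\sum_tB_tB_{t+k}^T=(A^T)^k .
\]
Expanding $F$ in its power series gives $\int\zeta^kFGG^*d\mu=(A^T)^kZ$, where $Z=F(A^T)$. Also $M=\sum_{k\ge0}A^k(A^T)^k$, because $W=I$. Bessel's inequality, applied to each entry of $FGG^*$, now gives
\[
\tr(Z^*MZ)=\sum_{k\ge0}\|(A^T)^kZ\|_{\mathrm{Frob}}^2\le\int|F|^2\|G\|^4d\mu=\int D\,d\mu=n .
\]
By the arithmetic--geometric mean inequality, $|\det Z|^2\det M\le1$. Since $\det Z=\prod_jF(\lambda_j)$, Poisson's formula for $\log|F|^2$ gives
\[
\log\det M\le-\sum_j\log|F(\lambda_j)|^2=\int D\log D\,d\mu .
\]
\qed

\subsection{The formula}

\begin{theorem}\label{t:spec}
Let $\{A,B\}$ be a controllable single-input pair with $A$ stable, and define
\begin{equation}\label{eq:phi}
\Phi=\frac{|\det P_n|}{\prod_{i,j=1}^n|1-\lambda_i\bar\lambda_j|^{1/2}}\,
\exp\left(\frac12\int_0^1D^\downarrow(s)\log\cot\frac{\pi s}2\,ds\right).
\end{equation}
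Then
\[
5^{-n}\Phi\le V_\infty\le31^n\Phi .
\]
If all eigenvalues lie in $[0,1)$, or all lie in $(-1,0]$, then $V_\infty=\Phi$.
\end{theorem}

\textbf{Proof}. (1) Denote the integral in eq.~\eqref{eq:phi} by $J$. The factor in front of the exponential is $\sqrt{\det W}$. For distinct eigenvalues this follows by diagonalizing $A$ and using the Vandermonde and Cauchy determinants (cf.\ \cite{ZhaoEll}), and in general it follows by continuity. In the coordinates \eqref{eq:norm} we thus have $\Phi=e^{J/2}$.

(2) Let $\rho(x)=\mu\{D>x\}$. This function is nonincreasing, it has bounded support, and $\int\rho=n$. Let $X$ be a random variable with density $\rho/n$, and put $\eta=-\E\log\rho(X)$. By Fubini's theorem,
\[
\int_0^1D^\downarrow(s)\log\frac1s\,ds=\int_0^\infty\!\!\int_0^{\rho(x)}\log\frac1s\,ds\,dx=n(1+\eta).
\]
The function $\ell(s)=\log(s\cot\frac{\pi s}2)$ is decreasing, is at most $\log(2/\pi)$, and has integral $-1$ over $(0,1)$. As $D^\downarrow$ is also nonincreasing, Chebyshev's integral inequality gives $\int_0^1D^\downarrow\ell\,ds\ge-n$. Since $J=n(1+\eta)+\int_0^1D^\downarrow\ell\,ds$, we obtain
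\begin{equation}\label{eq:J}
\eta\le J/n\le\eta+\log(2e/\pi).
\end{equation}

(3) Let $Y$ take the value $t$ with probability $p_t/n$, and let $Y'$ equal $\tau_j$ for a uniformly chosen index $j$. Let $\xi$ be a standard exponential variable independent of both. Then $\Pr(Y/\xi\le x)=\E e^{-Y/x}$, and likewise for $Y'$, while $\Pr(X\le x)=\frac1n\int\min\{D,x\}\,d\mu$. By eq.~\eqref{eq:lap}, both $Y/\xi$ and $Y'/\xi$ are stochastically larger than $X$. By eq.~\eqref{eq:logmean},
\begin{equation}\label{eq:gap}
\E\log Y'\le\frac1n\int D\log D\,d\mu=\E\log X+1 .
\end{equation}
We also need the constant
\[
\kappa=\E\log\max\{1,1/\xi\}=\sum_{k\ge0}\frac{(-1)^k}{k!\,(k+1)^2}<0.8 .
\]
For regular $w$ we have $|\log w(x)|\le|\log w(1)|+2|\log x|$, so all expectations below are finite.

(4) \emph{Lower bound.} Take $w$ from \textbf{Lemma \ref{l:lev}}, and put $f_t=w(t)^{-1/2}$. Each eigenvalue of $W[f]$ has the form $\sum_t(v^TB_t)^2f_t$, where $v$ is a unit eigenvector and $\sum_t(v^TB_t)^2=1$. Applying Jensen's inequality and summing over an orthonormal eigenbasis gives $\log\det W[f]\ge\sum_tp_t\log f_t$. By \textbf{Lemma \ref{l:geo}}(b),
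\[
\frac2n\log V_\infty\ge-\E\log w(Y).
\]
Eq.~\eqref{eq:reg} and the stochastic order of step (3) give
\[
\E\log w(Y)\le\E\log w(Y/\xi)+2\kappa\le\E\log w(X)+2\kappa .
\]
By Jensen's inequality, $\E\log(w(X)/\rho(X))\le\log(\frac1n\int w)\le\log2$. Hence $\frac2n\log V_\infty\ge\eta-\log2-1.6$. With eq.~\eqref{eq:J},
\[
(V_\infty/\Phi)^{2/n}\ge\frac\pi{4e^{2.6}}>\frac1{25}.
\]

(5) \emph{Upper bound.} Now take a regular $w\ge\rho$ with $\int w=2n$, using \textbf{Lemma \ref{l:mono}}(a). Then $\sum_tw(t)\le2n$, and $1/w(t)\le(1+t^2/\tau_j^2)/w(\tau_j)$ by eq.~\eqref{eq:reg}. \textbf{Lemma \ref{l:det}} and \textbf{Lemma \ref{l:geo}}(a) give
\[
\frac2n\log V_\infty\le\log(3\pi e)-\E\log w(Y').
\]
Let $\psi(x)=\log(x^2w(x))$. By regularity, $\psi$ is nondecreasing and $\psi(y/\xi)\le\psi(y)+2\log\max\{1,1/\xi\}$. Step (3) therefore gives
\[
\E\psi(X)\le\E\psi(Y'/\xi)\le\E\psi(Y')+2\kappa .
\]
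Using eq.~\eqref{eq:gap} and $w\ge\rho$, we conclude that
\[
-\E\log w(Y')\le-\E\log w(X)+2+2\kappa\le\eta+3.6 .
\]
With eq.~\eqref{eq:J}, $(V_\infty/\Phi)^{2/n}\le3\pi e^{4.6}<31^2$.

(6) \emph{Equality.} If all $\lambda_j\in[0,1)$, then $D(e^{i\theta})$ is even in $\theta$ and nonincreasing on $[0,\pi]$, so $D^\downarrow(s)=D(e^{i\pi s})$. The Poisson integral of $\log|\cot(\theta/2)|$ is $\log|(1+z)/(1-z)|$. Hence
\[
J=\sum_j\log\frac{1+\lambda_j}{1-\lambda_j},
\]
and eq.~\eqref{eq:phi} becomes the right side of eq.~\eqref{eq:zhao}. So $V_\infty=\Phi$ by \textbf{Theorem \ref{t:zhao}}. Replacing $A$ by $-A$ changes neither $V_\infty$ nor $\Phi$, which settles the other case. \qed

\section{Examples}

The following examples can be evaluated by hand. They show why the theorems take the form they do.

\begin{example}\label{e:rot}
Let $A$ be $a$ times the plane rotation by $\theta\in(0,\pi)$, where $0<a<1$, and let $B=[1,0]^T$.
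\end{example}

By eq.~\eqref{eq:zon},
\[
V_\infty=\frac1{1-a^2}\sum_{k\ge1}a^k|\sin k\theta| .
\]
Since $\sum_kka^k<\infty$, one-sided derivatives in $\theta$ can be taken termwise. The right derivative exceeds the left derivative by
\[
\frac2{1-a^2}\sum_{k\ge1,\ k\theta\in\pi\mathbb Z}ka^k,
\]
which is positive whenever $\theta/\pi$ is rational. So $V_\infty$ does not agree with an analytic function on any interval of angles. For the arithmetic of series of this kind, including transcendence results, see \cite{FOPSW,SW}.

\begin{example}\label{e:cyc}
Let $A$ be $a$ times the cyclic shift of $\mathbb R^n$, where $0<a<1$, and let $B$ be the first unit vector.
\end{example}

The eigenvalues are $ae^{2\pi ij/n}$, the reachable region is a box, and $W$ and $M$ are diagonal. Summing geometric series gives
\[
\frac{V_\infty}{\sqrt{\det W}}=\left(\frac{1+a^n}{1-a^n}\right)^{n/2}.
\]
Thus the Gramian alone misses the volume radius by an unbounded factor as $a\to1$. The natural attempt to extend eq.~\eqref{eq:zhao} through the moduli of the eigenvalues,
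\[
\sqrt{\det W}\,\prod_j\left(\frac{1+|\lambda_j|}{1-|\lambda_j|}\right)^{1/2},
\]
overestimates the volume radius by a factor that tends to $\sqrt n$.

In contrast, $D(\zeta)=n(1-a^{2n})/|\zeta^n-a^n|^2$ gives $J=n\log\frac{1+a^n}{1-a^n}$, so eq.~\eqref{eq:phi} is exact for this complex spectrum as well. The numbers $\tau_j$ are $k+na^{2n}/(1-a^{2n})$ for $k=1,\dots,n$. As $a\to1$,
\[
(V_\infty/\Psi_\infty)^{1/n}\to2\,(n!/n^n)^{1/(2n)}\in(2/\sqrt e,\,2].
\]

\begin{example}
Let $n=1$, and compare $B=[1,0,\dots,0]$ with $B=r^{-1/2}[1,\dots,1]$, for the same $A$ and $N$.
\end{example}

All weighted Gramians of the two systems coincide, but their volumes $V_N^{(\infty)}$ differ by the factor $\sqrt r$. A gap of order $\sqrt r$ in eq.~\eqref{eq:main} is therefore unavoidable for any formula that depends on $B$ only through $BB^T$.

\section{Conclusions}

For a single input or a Euclidean input constraint, two Gramians determine the volume radius of the reachable region up to an absolute constant. This holds for every matrix pair on a finite horizon and for every stable pair on the infinite horizon, and the same data give an outer ellipsoid of comparable volume radius. A componentwise constraint on $r$ inputs costs a further factor of at most $\sqrt r$. For stable single-input pairs, eq.~\eqref{eq:phi} extends the infinite-time product formula of \cite{Zhao} to all spectra, again up to an absolute constant in the volume radius.

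The constants have not been optimized, and their best values remain open. It also remains open whether $V_\infty\ge\Phi$ always holds, and whether eq.~\eqref{eq:phi} has an analogue for several inputs or for finite horizons.

\end{document}
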